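# RATIONAL SOLUTION FORMULAS FOR SEMIDEFINITE PROGRAMMING AND A MULTIVARIATE NEWMAN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-step method for semidefinite programming (SDP) analyzed by Monteiro [*SIAM J. Optim.*, 7 (1997), pp. 663–678] needs neither square roots nor comparisons, so its output is a rational function of its input. The resulting bound on the degree is a large power of $1/\epsilon$. We determine the least possible degree, up to a factor depending only on the dimensions. Consider the strictly feasible programs with $m$ independent constraints on $n\times n$ matrices whose data and conditioning are bounded by $\kappa$. We show that a single rational map of degree $n^{O(m)}\log^2(\kappa/\epsilon)$ assigns to each of them an exactly feasible primal–dual pair with duality gap at most $\epsilon$. Strict complementarity and nondegeneracy are not assumed. If $m\ge2$, $n\ge3m$, and $\kappa\ge n^{cm}$ for an absolute constant $c$, then every such map has degree $\Omega((n/m)^{\lfloor m/2\rfloor}\log^2(\kappa/\epsilon))$. For fixed $n$, our map is evaluated without branching by $O(\log\log(\kappa/\epsilon))$ exact arithmetic operations with real constants. The upper bound comes from an extension to several variables of Newman's theorem on $|x|$. In particular, we prove that every continuous semialgebraic function on a compact semialgebraic set has rational approximations of degree $N$ with uniform error $O(e^{-a\sqrt N})$ for some $a>0$.

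**Key words.** semidefinite programming, central path, rational approximation, semialgebraic functions, parametric optimization, straight-line programs

**AMS subject classifications.** 90C22, 90C31, 41A20, 41A63, 14P10

## 1. Introduction.

This paper asks how simple an approximate solution formula for semidefinite programming (SDP) can be if it may use only the four arithmetic operations. The question arises from an observation of Monteiro [16] about the search direction studied there and in [12, 13]: it can be computed without matrix square roots. In the short-step method of [16, section 4], the step-size and the centrality parameter are also fixed in advance. The final iterate is therefore one rational function of the data and the starting point, valid across all changes of optimal face and all degeneracies. Each iteration has degree $n^{O(1)}$, so reducing the duality gap by the factor $\epsilon$ gives the degree bound $(1/\epsilon)^{O(\sqrt n\log n)}$.

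Exact formulas are not available, since the optimal solution is an algebraic function of high degree [19]. Polynomial approximations are the usual substitute in parametric optimization [14] and for parameter-dependent matrix inequalities [6]. They converge slowly. The function $|x|$ is the optimal value of a linear program, and polynomials need degree of order $1/\epsilon$ to approximate it [4].

Newman [18] discovered that rational functions approximate $|x|$ with degree of order $\log^2(1/\epsilon)$, and that this order is optimal. In one variable, his theorem has been extended to general algebraic singularities; see Gonchar [10]. Less is known in several variables. Beigel, Reingold, and Spielman [3] combine rational approximations of the sign function to treat Boolean combinations of polynomial inequalities. Telgarsky [23] composes Newman's functions to treat piecewise linear networks, and obtains a power of $\log(1/\epsilon)$ that grows with the depth. Boullé, Herremans, and Huybrechs [8] study singularities along lines and curves. Binyamini and Novikov [5] cover a semialgebraic set, up to an error $\epsilon$, by polylogarithmically many analytic charts, which leads to piecewise approximations. To our knowledge, no bound polylogarithmic in $1/\epsilon$ was known for the degree of a single rational approximation, either for general continuous semialgebraic functions or for the solutions of SDP.

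In this paper, we prove that Newman's order $\log^2(1/\epsilon)$ holds for all continuous semialgebraic functions on compact semialgebraic sets. The underlying estimate on convex bodies, Theorem 4.1, is polynomial in the degree of a description of the function. It does not depend on the coefficients of that description or on the number of variables. For SDP with data and conditioning bounded by $\kappa$, it gives exactly feasible formulas of degree $n^{O(m)}\log^2(\kappa/\epsilon)$. We also prove a lower bound, which shows that the least degree is $n^{\Theta(m)}\log^2(\kappa/\epsilon)$ when $2\le m\le\sqrt n$, $n\ge3m$, and $\kappa\ge n^{cm}$.

For fixed $n$, our formulas are evaluated in $O(\log\log(\kappa/\epsilon))$ operations. When comparisons are allowed, this dependence on the accuracy is due to Renegar [20]; a local result for interior-point methods is given in [15]. Without comparisons, it was known for special functions such as the sign function and $p$th roots [17, 9]. Our operation count is not polynomial in $n$, and it does not compete with running-time bounds such as those of [22].

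The main difficulty is to single out one root of a polynomial by a rational function of its coefficients. No continuous choice of a complex root exists, which is the source of Smale's lower bound on branching [21]. We sort all the complex roots by their projections on two conjugate lines. A root is real exactly when it has the same rank in both orders. The comparisons are replaced by approximate sign functions, combined as in [3], and the result is symmetric in the roots and hence rational in the coefficients. This construction fails for some inputs, but it comes with a rational upper bound on its own error. Averaging a few copies, weighted by the reciprocals of these bounds, gives a formula that is accurate everywhere. No approximate sign function is applied to the output of another, and for this reason the exponent of the logarithm remains two.

Section 2 states the results for SDP. Section 3 collects four technical lemmas, and section 4 proves the general approximation theorem. Sections 5 and 6 prove the upper and lower bounds for SDP.

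### 1.1. Notation and terminology.

We write $P\bullet Q=\operatorname{Tr}P^TQ$, and $Q\succeq0$ ($Q\succ0$) means that $Q$ is symmetric and positive semidefinite (definite). Symmetric matrices are identified with the vectors of their upper triangular entries. The symbols $c,c_0,c_1,\ldots$ denote positive absolute constants, and $c$ may change from line to line. We write $\mathrm i=\sqrt{-1}$. A *convex body* is a compact convex set with nonempty interior.

A *rational map of degree at most $N$* has the form $(P_1/Q,\ldots,P_k/Q)$, where $P_1,\ldots,P_k,Q$ are real polynomials of total degree at most $N$. It is *regular* on a set if $Q>0$ there. A *straight-line program* is a fixed sequence of additions, subtractions, multiplications, and divisions, applied to the inputs and to arbitrary real constants. Its *length* is the number of operations, and it must not divide by zero on the inputs under consideration.

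## 2. Rational solution formulas and the main results.

Let $n\ge2$ and $1\le m\le n(n+1)/2$. The data $\theta=(A_1,\ldots,A_m,b,C)$ consist of symmetric $n\times n$ matrices $A_i$ and $C$ and a vector $b\in\mathbb R^m$. They define the pair

$$
(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\ldots,m,\ X\succeq0\},
$$

$$
(D)\qquad \max\Big\{b^Ty:\ S=C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.
$$

For $\kappa\ge2$, let $\mathcal D(n,m,\kappa)$ be the set of all $\theta$ with the following properties:

(a) every entry of $\theta$ lies in $[-\kappa,\kappa]$;

(b) the Gram matrix $(A_i\bullet A_j)$ has smallest eigenvalue at least $1/\kappa$;

(c) there are feasible solutions $X^0$ and $(S^0,y^0)$ such that all eigenvalues of $X^0$ and $S^0$ lie in $[1/\kappa,\kappa]$.

Every strictly feasible pair with linearly independent $A_i$ belongs to $\mathcal D(n,m,\kappa)$ for some $\kappa$. The solutions in (c) are not part of the input.

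An *$\epsilon$-solution formula* for $\mathcal D(n,m,\kappa)$ is a rational map $\theta\mapsto(X,y)$, regular on this set, whose value at each of its points is feasible for $(P)$ and $(D)$ and satisfies $X\bullet S\le\epsilon$.

**THEOREM 2.1.** *For all $\kappa\ge2$ and $\epsilon\in(0,1/2]$, there is an $\epsilon$-solution formula for $\mathcal D(n,m,\kappa)$ of degree at most*

$$
n^{cm}\log^2(\kappa/\epsilon).
$$

*Its values satisfy $X\succ0$ and $S\succ0$. It is computed by a straight-line program of length at most $C_n\log\log(\kappa/\epsilon)$, where $C_n$ depends only on $n$.*

**THEOREM 2.2.** *There is an absolute constant $c$ with the following property. If $m\ge2$, $n\ge3m$, $\kappa\ge n^{cm}$, and $\epsilon\in(0,1/2]$, then every $\epsilon$-solution formula for $\mathcal D(n,m,\kappa)$ has degree at least*

$$
c^{-1}(n/m)^{\lfloor m/2\rfloor}\log^2(\kappa/\epsilon).
$$

*Every straight-line program computing such a formula has length at least $2\log_2\log(\kappa/\epsilon)-c$.*

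The proofs are given in sections 5 and 6. For a homogeneous inequality, the denominator of a formula can be discarded. This gives polynomial solutions of very low degree. Their existence, without such a degree bound, follows from Bliman's theorem [6].

**COROLLARY 2.3.** *For $\epsilon\in(0,1/2]$, there is a polynomial map $y(A_1,\ldots,A_m)$ of degree at most $(n+m)^{cm}\log^2(1/\epsilon)$ with the following property. If the $A_i$ have entries in $[-1,1]$ and $\sum_i\bar y_iA_i\succeq\epsilon I$ for some $\bar y\in[-1,1]^m$, then*

$$
\sum_i y_i(A_1,\ldots,A_m)A_i\succ0.
$$

*Proof.* Consider the problem of maximizing $t$ subject to $\sum_iy_iA_i\succeq tI$ and $-1\le y_i\le1$. Its data are affine in the $A_i$ and belong to $\mathcal D(n+2m,m+1,(n+m)^c)$. Indeed, the Gram form is $2\|y\|^2+\|\sum_iy_iA_i-tI\|_F^2$, which gives (b). For (c), take $(y,t)=(0,-1)$, the matrix multiplier $I/n$, and the scalar multipliers $2\pm\operatorname{Tr}A_i/(2n)$. An $(\epsilon/2)$-solution formula returns $t\ge\epsilon/2$. Multiply its $y$-component by its positive denominator. □

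## 3. Some technical results about polynomials.

For $\lambda\in\mathbb C^\ell$, let $e_0(\lambda)=1,e_1(\lambda),\ldots,e_\ell(\lambda)$ be the elementary symmetric functions, and put

$$
E(\lambda)=\sum_{j=0}^{\ell}|e_j(\lambda)|^2 .
$$

The first lemma is the classical comparison between coefficients and Mahler measure.

**LEMMA 3.1.** *For every $\lambda\in\mathbb C^\ell$,*

$$
\prod_i\max(1,|\lambda_i|)\le E(\lambda)^{1/2}\le\prod_i(1+|\lambda_i|)\le2^\ell\prod_i\max(1,|\lambda_i|).
$$

*Proof.* The number $E(\lambda)^{1/2}$ is the quadratic mean of $\prod_i|1+\lambda_is|$ on the unit circle. It is at most the maximum of this function and at least its geometric mean. Jensen's formula evaluates the geometric mean. □

The next lemma shows that, after a small move of the parameters, the roots of a polynomial lie in a few annuli fixed in advance.

**LEMMA 3.2.** *Let $\Omega\subset\mathbb R^d$ be a convex body. Let $G(\theta,s)$ be a polynomial that is monic of degree $M$ in $s$, with $G(\cdot,0)\not\equiv0$. Suppose that the degrees in $\theta$ of its nonzero coefficients sum to at most $N$, where $N$ is a positive integer. Then there are $\theta_*\in\Omega$ and $\rho_1,\ldots,\rho_M>0$ with the following property. For every $\theta\in\Omega$ and $\delta\in(0,1]$, at one of the points*

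$$
\theta_j=\theta+\frac{j\delta}{N}(\theta_*-\theta),\qquad j=0,\ldots,N, \tag{1}
$$

*every root $g$ of $G(\theta_j,\cdot)$ is nonzero and satisfies*

$$
\min_i\big|\log(|g|/\rho_i)\big|\le H\equiv5N\log(3N/\delta)+5M. \tag{2}
$$

*Proof.* Let $\theta_*$ maximize over $\Omega$ the modulus of the product of the nonzero coefficients of $G$. This maximum is positive. Let the $\rho_i$ be the moduli of the roots of $G(\theta_*,\cdot)$.

Fix $\theta$. For each nonzero coefficient $a$, put

$$
\phi_a(x)=a(\theta+x(\theta_*-\theta))/a(\theta_*).
$$

Then $\phi_a(1)=1$, and $\prod_a|\phi_a|\le1$ on $[0,1]$. Together the $\phi_a$ have at most $N$ complex zeros. Hence one of the $N+1$ points $x_j=j\delta/N$ has distance at least $\delta/(2N)$ from all of them. For every such zero $w$ we have $|1-w|\le(3N/\delta)|x_j-w|$, and so

$$
|\phi_a(x_j)|\ge(3N/\delta)^{-\deg\phi_a}.
$$

Since the product is at most one, it follows that $\Lambda^{-1}\le|\phi_a(x_j)|\le\Lambda$ for every $a$, where $\Lambda=(3N/\delta)^N$. In particular, the roots $g_1,\ldots,g_M$ of $G(\theta_j,\cdot)$ are nonzero.

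Define the convex functions

$$
\psi(x)=\sum_i\max(0,\log|g_i|-x),\qquad \psi_*(x)=\sum_i\max(0,\log\rho_i-x).
$$

Apply Lemma 3.1 to the two lists of roots, multiplied by $e^{-x}$. It gives $|\psi-\psi_*|\le\log\Lambda+M\log2\le H/5$. At $x=\log|g_i|$, the second difference $\psi(x+H)+\psi(x-H)-2\psi(x)$ is at least $H$. The same difference for $\psi_*$ is therefore positive, so some $\log\rho_{i'}$ lies in $[x-H,x+H]$. □

We next record a version of Zolotarev's approximation of the sign function. The construction is the well-known scaled Newton iteration; see [17].

**LEMMA 3.3.** *Let $\gamma,\tau\in(0,1/2]$, $H\ge1$, and $\rho_1,\ldots,\rho_M>0$. Put $L=H\gamma^{-2}\log(1/\tau)$. There are real polynomials $B_0,B_1$ of degree at most $cML$, without common zeros, such that $B=B_1/B_0$ satisfies*

(a) *$B(-s)=1/B(s)$, with $|B(s)|<1$ for $\operatorname{Re}s>0$ and $|B(s)|=1$ for $\operatorname{Re}s=0$;*

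(b) *$|B(s)|\le\tau$ whenever $\operatorname{Re}s\ge\gamma|s|$ and $\min_i|\log(|s|/\rho_i)|\le H$.*

*The two polynomials can be evaluated by $cM\log L$ additions, subtractions, and multiplications.*

*Proof.* Suppose first that $M=1$ and $\rho_1=1$. Let

$$
T(H)=\{s:\operatorname{Re}s\ge\gamma|s|,\ |\log|s||\le H\}.
$$

The odd map $s\mapsto(s+1/s)/2$ preserves the right half-plane and the sector $\operatorname{Re}s\ge\gamma|s|$. On $T(H)$, its modulus lies between $\gamma$ and $e^H$. A positive multiple of it therefore maps $T(H)$ into $T((H+\log\gamma^{-1})/2)$. Composing $\lceil\log_2H\rceil$ such maps gives an odd map $\Psi$ of degree at most $2H$ that sends $T(H)$ into $T(1+\log\gamma^{-1})$. For $w$ in the latter set,

$$
\Big|\frac{1-w}{1+w}\Big|^2=1-\frac{4\operatorname{Re}w}{|1+w|^2}\le1-\gamma\min(|w|,|w|^{-1})\le1-\gamma^2/e .
$$

Let $B=((1-\Psi)/(1+\Psi))^r$, where $r$ is the least power of two with $r\ge2e\gamma^{-2}\log(1/\tau)$. Then (a) and (b) hold. Carrying numerators and denominators separately introduces no common zeros, and repeated squaring gives the operation count.

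In general, multiply the functions $B(s/\rho_i)$. All zeros of the product lie in the right half-plane and all its poles in the left, so no cancellation occurs. □

**LEMMA 3.4.** *Extend $\chi:\{0,1\}^r\to\{0,1\}$ to a multilinear polynomial. For $\xi\in\mathbb C^r$ and $\xi^0\in\{0,1\}^r$,*

$$
|\chi(\xi)-\chi(\xi^0)|\le\prod_i(1+2|\xi_i-\xi_i^0|)-1 .
$$

*Proof.* The difference is the sum, over $v\in\{0,1\}^r\setminus\{\xi^0\}$, of

$$
(\chi(v)-\chi(\xi^0))\prod_i\xi_i^{v_i}(1-\xi_i)^{1-v_i}.
$$

The $i$th factor of the product has modulus $|\xi_i-\xi_i^0|$ if $v_i\ne\xi_i^0$, and at most $1+|\xi_i-\xi_i^0|$ otherwise. Summing these bounds gives the claim. □

## 4. Rational approximation of semialgebraic maps.

Let $\Omega\subset\mathbb R^d$ be a convex body, let $f:\Omega\to[-1,1]^k$, and let $D\ge\max(2,k)$ be an integer. A *description of $f$ of degree $D$* consists of

- real polynomials $p_1,\ldots,p_r$ in $(\theta,t)\in\mathbb R^d\times\mathbb R$, whose degrees sum to at most $D$;
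- a set $\Sigma\subset\{-1,0,1\}^r$;
- real polynomials $h_1(\theta,t),\ldots,h_k(\theta,t)$ and $q(\theta)\not\equiv0$, each of degree at most $D$.

We require the following for each $\theta\in\Omega$ with $q(\theta)\ne0$. At most one real $t$ satisfies $(\operatorname{sign}p_i(\theta,t))_i\in\Sigma$. If there is such a $t$, then $f(\theta)=h(\theta,t)/q(\theta)$; otherwise $f(\theta)=0$.

Every semialgebraic function $f:\Omega\to[-1,1]$ has a description: use sign conditions defining its graph, with $h=t$ and $q=1$. The next theorem does not assume continuity. It is proved at the end of the section.

**THEOREM 4.1.** *Let $\Omega\subset\mathbb R^d$ be a convex body, let $f:\Omega\to[-1,1]^k$ have a description of degree $D$, and let $\delta,\epsilon\in(0,1/2]$. There is a rational map $R$, regular on $\Omega$, of degree at most*

$$
D^{c}\log(1/\delta)\log(1/\epsilon),
$$

*such that, for every $\theta\in\Omega$,*

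$$
R(\theta)\in\operatorname{conv}f\big(\theta+\delta(\Omega-\theta)\big)+[-\epsilon,\epsilon]^k. \tag{3}
$$

*It is computed by a straight-line program of length at most $C_{d,D}\log\log(1/(\delta\epsilon))$, where $C_{d,D}$ depends only on $d$ and $D$.*

**COROLLARY 4.2.** *Let $f$ be a continuous semialgebraic function on a compact semialgebraic set $K\subset\mathbb R^d$. There are $a,a'>0$ such that, for every $N$, some rational function $R$ of degree at most $N$, regular on $K$, satisfies*

$$
\max_K|f-R|\le a'e^{-a\sqrt N}.
$$

*Proof.* By the semialgebraic Tietze theorem, $f$ extends to a continuous semialgebraic function on a cube containing $K$. By the Łojasiewicz inequality, the extension is Hölder continuous with some exponent $\sigma\in(0,1]$. Both facts are in [7, section 2.6]. Scale $f$ so that $|f|\le1$, and apply Theorem 4.1 with $\delta=\epsilon^{1/\sigma}$. The error is $O(\epsilon)$ and the degree is $O(\log^2(1/\epsilon))$. □

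By Newman's lower bound for $|x|$, the order $\sqrt N$ cannot be improved. The rest of this section is devoted to Theorem 4.1.

*Roots and tests.* Discard any $p_i$ that vanishes identically. Let $P_\nu$ run over the distinct irreducible real factors of the remaining $p_i$. Let $a_\nu(\theta)$ be the leading coefficient of $P_\nu$ in $t$, so that $a_\nu=P_\nu$ if $P_\nu$ does not involve $t$. Put

$$
a=\Big(q\prod_\nu a_\nu\Big)^2 .
$$

The substitution $z=at$ turns $P_\nu/a_\nu$, after multiplication by a power of $a$, into a monic polynomial in $z$. Its $j$th coefficient from the top is a polynomial in $\theta$ of degree at most $5Dj$.

Denote the complex roots of all these monic polynomials by $z_\alpha$. There are at most $D$ of them, grouped according to $\nu$. We call an expression in $\theta$ and the $z_\alpha$ *symmetric* if it is invariant under permutations within each group. The fundamental theorem on symmetric polynomials gives the following fact.

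$$
\text{A symmetric polynomial of degree }N'\text{ in }(\theta,z)\text{ equals a polynomial of degree at most }5DN'\text{ in }\theta. \tag{4}
$$

The *tests* $g_1,\ldots,g_M$ are the differences $z_\alpha-z_\beta$ for ordered pairs $\alpha\ne\beta$, together with the $a_\nu$ and $q$. Thus $M\le D^2+1$. By (4), $G(\theta,s)=\prod_i(s-g_i)$ is a polynomial in $(\theta,s)$. Since $\prod_\nu P_\nu$ is squarefree, $G(\cdot,0)\not\equiv0$. Hence Lemma 3.2 applies with $N=5DM^2$. Fix the resulting $\theta_*$, $\rho_i$, and $H$.

For a complex number $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega>0$, let $s_1,\ldots,s_{2M}$ be the numbers $\omega g_i$ and $\bar\omega g_i$. Let $\xi_i^0=1$ if $\operatorname{Re}s_i>0$, and $\xi_i^0=0$ otherwise.

**LEMMA 4.3.** *There are Boolean functions $\chi_\alpha$ of $2M$ bits, equivariant under permutations within the groups, with the following property. If $\theta\in\Omega$ and $\operatorname{Re}s_i\ne0$ for all $i$, then at most one $\chi_\alpha(\xi^0)$ equals one, and*

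$$
f(\theta)=\sum_\alpha\chi_\alpha(\xi^0)\,v_\alpha,\qquad v_\alpha\equiv h(\theta,z_\alpha/a)/q(\theta).
$$

*Proof.* Under the hypothesis, $a>0$. Moreover, the numbers $\operatorname{Re}(\omega z_\alpha)$ are distinct, and so are the numbers $\operatorname{Re}(\bar\omega z_\alpha)$. Let $r^+(z_\alpha)$ and $r^-(z_\alpha)$ be the ranks of $z_\alpha$ in these two orders. Each rank is a sum of bits. The set of roots is closed under conjugation, and $r^-(\bar z)=r^+(z)$. Since $r^-$ is injective, $z_\alpha$ is real if and only if $r^+(z_\alpha)=r^-(z_\alpha)$.

The bit attached to a real test gives its sign. Thus the bits determine the order of the real roots and the signs of the $a_\nu$. Let $z_\alpha$ be real. The value $P_\nu(\theta,z_\alpha/a)$ is zero if $\alpha$ belongs to group $\nu$. Otherwise its sign is $(-1)^j\operatorname{sign}a_\nu$, where $j$ counts the real roots in group $\nu$ that exceed $z_\alpha$. These signs determine the signs of all $p_i(\theta,z_\alpha/a)$.

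Let $\chi_\alpha=1$ exactly when these rules declare $z_\alpha$ real and produce a sign vector in $\Sigma$. The rules make sense for arbitrary bit vectors and are equivariant. Finally, a real $t$ whose sign vector lies in $\Sigma$ must be a root of some $P_\nu$, since otherwise all nearby $t$ would have the same sign vector. □

*The candidates.* We now replace the bits by rational functions. Put

$$
N_1=2M+D^2+1,\qquad\gamma=\frac1{3N_1},\qquad U=\frac1{\epsilon\gamma},\qquad J=(N+1)N_1 .
$$

We use the $N_1$ directions $\omega=e^{\mathrm ij/N_1}$, $j=0,\ldots,N_1-1$. Let $\ell$ be $2M$ plus $k$ times the number of roots, so that $\ell<N_1$. Define $\eta$ and $\tau$ by

$$
\eta=\frac{\epsilon}{(4^\ell+2)J},\qquad \tau=\frac{\eta}{2^{\ell+1}U}. \tag{5}
$$

Take $B=B_1/B_0$ from Lemma 3.3, with $\tau/16$ in place of $\tau$. By (2) and (5),

$$
\deg B_0,\ \deg B_1\le D^c\log(1/\delta)\log(1/\epsilon). \tag{6}
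$$

Since $q$ divides $a$, the $l$th coordinate of $v_\alpha$ can be written as $v_{\alpha l}=\hat h_l(\theta,z_\alpha)/a^{D+1}$, with $\hat h_l$ a polynomial of degree at most $D^c$. Set

$$
\xi_i=\frac{B_0(s_i)}{B_0(s_i)+B_1(s_i)},\qquad
u_{\alpha l}=\frac{\hat h_l(\theta,z_\alpha)}{a^{D+1}+\mathrm i\epsilon\omega\hat h_l(\theta,z_\alpha)} .
$$

When $a\ne0$, we have $u_{\alpha l}=v_{\alpha l}/(1+\mathrm i\epsilon\omega v_{\alpha l})$. This modification limits the influence of large values at roots that are not selected.

Let $\lambda\in\mathbb C^\ell$ list the numbers $4\xi_i(1-\xi_i)/\tau$ and $u_{\alpha l}/U$. Using the multilinear extensions of the $\chi_\alpha$, define

$$
F_{\omega l}(\theta)=\sum_\alpha\chi_\alpha(\xi)u_{\alpha l},\qquad E_\omega(\theta)=E(\lambda),
$$

$$
Q_\omega(\theta)=\prod_i\big(B_0(s_i)+B_1(s_i)\big)^2\ \prod_{\alpha,l}\big(a^{D+1}+\mathrm i\epsilon\omega\hat h_l(\theta,z_\alpha)\big).
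$$

The expressions $Q_\omega$, $Q_\omega F_{\omega l}$, and $Q_\omega e_j(\lambda)$ are symmetric polynomials. By (4), they are complex polynomials in $\theta$ whose degrees satisfy a bound of the form (6).

The next two lemmas show that $E_\omega$ always controls the error of $F_\omega$, and that it is bounded for some direction at some nearby point.

**LEMMA 4.4.** *If $\theta\in\Omega$ and $Q_\omega(\theta)\ne0$, then*

$$
|F_{\omega l}(\theta)-f_l(\theta)|\le2\epsilon+\eta E_\omega(\theta),\qquad l=1,\ldots,k.
$$

*Proof.* By Lemma 3.3(a), $|\xi_i|\ge1/2$ when $\operatorname{Re}s_i\ge0$, and $|1-\xi_i|\ge1/2$ when $\operatorname{Re}s_i\le0$. Hence $|\xi_i-\xi_i^0|\le2|\xi_i(1-\xi_i)|$. Lemma 3.4 gives

$$
|\chi_\alpha(\xi)-\chi_\alpha(\xi^0)|\le\Pi\equiv\prod_i\big(1+4|\xi_i(1-\xi_i)|\big)-1 .
$$

Put $V=\sum_\alpha|u_{\alpha l}|$ and $\tilde f_l=f_l/(1+\mathrm i\epsilon\omega f_l)$. Then $|\tilde f_l-f_l|\le2\epsilon$ and $|\tilde f_l|\le2$.

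If no $\operatorname{Re}s_i$ vanishes, Lemma 4.3 gives $\sum_\alpha\chi_\alpha(\xi^0)u_{\alpha l}=\tilde f_l$, and so $|F_{\omega l}-\tilde f_l|\le V\Pi$. If some $\operatorname{Re}s_i$ vanishes, then $|\xi_i(1-\xi_i)|\ge1/4$ and hence $\Pi\ge1$. In this case $|F_{\omega l}-\tilde f_l|\le V\Pi+V+2$. In both cases,

$$
|F_{\omega l}-\tilde f_l|\le2(1+V)\Pi .
$$

Since $\tau\le1\le U$, we have

$$
\Pi\le\tau\prod_i\big(1+4|\xi_i(1-\xi_i)|/\tau\big),\qquad 1+V\le U\prod_\alpha(1+|u_{\alpha l}|/U).
$$

By Lemma 3.1 and (5), it follows that

$$
2(1+V)\Pi\le2\tau U\prod_j(1+|\lambda_j|)\le\eta E_\omega^{1/2}\le\eta E_\omega .\qquad\square
$$

**LEMMA 4.5.** *For every $\theta\in\Omega$, there are a point $\theta_j$ of the form (1) and one of the $N_1$ directions $\omega$ such that $Q_\omega(\theta_j)\ne0$ and $E_\omega(\theta_j)\le4^\ell$.*

*Proof.* Choose $\theta_j$ by Lemma 3.2. At this point all tests are nonzero and satisfy (2); in particular, $a\ne0$.

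Consider the nonzero numbers $w$ among the $g_i$, $\bar g_i$, and $v_{\alpha l}$. There are fewer than $N_1$ of them. For each $w$, at most one of our directions places $\omega w$ at an angle less than $1/(2N_1)$ from the imaginary axis. Some direction therefore satisfies $|\operatorname{Re}(\omega w)|\ge\gamma|w|$ for all these $w$.

For this direction, Lemma 3.3 shows that $B(s_i)$ or its reciprocal has modulus at most $\tau/16$. Hence $B_0(s_i)+B_1(s_i)\ne0$ and $|\xi_i(1-\xi_i)|\le\tau/4$. Taking imaginary parts gives

$$
|1+\mathrm i\epsilon\omega v_{\alpha l}|\ge\epsilon\gamma|v_{\alpha l}|.
$$

Thus the remaining factors of $Q_\omega$ are nonzero, and $|u_{\alpha l}|\le U$. All entries of $\lambda$ have modulus at most one, and Lemma 3.1 completes the proof. □

*Proof of Theorem 4.1.* Index the $J$ pairs $(j,\omega)$ by $b$. Regard

$$
Q_b=Q_\omega(\theta_j),\qquad F_b=F_\omega(\theta_j),\qquad E_b=E_\omega(\theta_j)
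$$

as functions of $\theta$. Since $\theta_j$ is affine in $\theta$, the degree bounds are unchanged. By Lemma 4.5 and the compactness of $\Omega$, there is a $\zeta>0$ such that every $\theta\in\Omega$ has an index $b$ with $|Q_b|^2>\zeta$ and $E_b<4^\ell+1$. Define

$$
w_b=\frac{|Q_b|^2}{|Q_b|^2E_b+\zeta},\qquad
R=\frac{\sum_bw_b\operatorname{Re}F_b}{\sum_bw_b}. \tag{7}
$$

For real $\theta$, the expression $|Q_b|^2E_b$ is a sum of squared moduli of polynomials. Likewise, $|Q_b|^2\operatorname{Re}F_b=\operatorname{Re}(\overline{Q_b}\cdot Q_bF_b)$ is a real polynomial map, and it vanishes wherever $Q_b$ does. Thus $w_b$ and $w_b\operatorname{Re}F_b$ are rational with a positive denominator, and indices with $Q_b(\theta)=0$ contribute nothing to (7).

By the choice of $\zeta$, we have $\sum_bw_b\ge1/(4^\ell+2)$ on $\Omega$. Clearing the $J\le D^c$ denominators shows that $R$ is regular on $\Omega$ and has the stated degree. Moreover, $w_bE_b\le1$ whenever $Q_b\ne0$. By Lemma 4.4, each coordinate of $R(\theta)$ differs from that of the convex combination $\sum_bw_bf(\theta_j)/\sum_bw_b$ by at most

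$$
2\epsilon+\eta J(4^\ell+2)=3\epsilon .
$$

Each $\theta_j$ lies in $\theta+\delta(\Omega-\theta)$. Replacing $\epsilon$ by $\epsilon/3$ proves (3).

It remains to count operations. The roots are never computed. The polynomial ring in the $z_\alpha$ is a free module of rank at most $D!$ over its symmetric subring, with a basis containing $1$. Represent every intermediate polynomial by its coordinates in this basis, substituting the known values of the elementary symmetric functions. One ring operation then costs a number of real operations bounded in terms of $d$ and $D$, and a symmetric polynomial is read off as the coordinate of $1$. Apart from the evaluations of $B_0$ and $B_1$, the number of operations in (7) is independent of $\delta$ and $\epsilon$. Lemma 3.3 now gives the stated length. □

## 5. The upper bound for semidefinite programming.

We apply Theorem 4.1 to a point of the central path. For $\mu>0$, the *$\mu$-center* of $\theta$ is the feasible pair $x=(X,y)$ with $X\succ0$ and $XS=\mu I$. It exists and is unique when both problems are strictly feasible and the $A_i$ are linearly independent [13]. Let $d$ and $k$ be the numbers of coordinates of $\theta$ and $x$.

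The first lemma uses Kronecker's classical parametrization by a linear form. For related descriptions of the central path, see [2].

**LEMMA 5.1.** *Fix $\mu,\beta>0$. Let $f(\theta)=x/\beta$ if the $A_i$ are linearly independent and $\theta$ has a $\mu$-center $x$ with $\|x\|_\infty\le\beta$. Let $f(\theta)=0$ otherwise. On any convex body, $f$ has a description of degree at most $n^{cm}$.*

*Proof.* Introduce variables $u\in\mathbb C^k$ and $t\in\mathbb C$, and write $S=C-\sum_iy_iA_i$. Consider the $m+1$ equations

$$
b_i\det S=\mu A_i\bullet\operatorname{adj}S,\qquad
t\det S=u^T(\mu\operatorname{adj}S,\ y\det S) \tag{8}
$$

in the complex variables $(\theta,u,y,t)$. They have degree at most $2n+2$.

Their solutions with $\det S\ne0$ form the graph of a rational map of $(A_1,\ldots,A_m,C,u,y)$. The closure $\mathcal V$ of this graph is therefore an irreducible component of the solution set, of dimension $d+k$. The Bézout inequality bounds its degree by $D_0=(2n+2)^{m+1}$, and a linear projection does not increase the degree [11].

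The projection of $\mathcal V$ on the coordinates $(\theta,u)$ is dominant, because all real $\theta$ in a nonempty open set have a $\mu$-center. Hence the closure of its projection on $(\theta,u,t)$ is an irreducible hypersurface $P=0$, where $\deg P\le D_0$ and $P$ involves $t$. The hypersurface is invariant under conjugation, so we may take $P$ real.

Since $P$ is irreducible, its resultant with $\partial_tP$ gives an identity

$$
V_0P+V_1\partial_tP=q(\theta,u)\not\equiv0,
$$

where $V_0$, $V_1$, and $q$ have degree at most $2D_0^2$. If $x$ is the $\mu$-center of $\theta$, then $P(\theta,u,u^Tx)=0$ for all $u$. Differentiating in $u$ gives $\nabla_uP+x\,\partial_tP=0$ at $t=u^Tx$. Consequently,

$$
qx=h\equiv-V_1\nabla_uP\qquad\text{at }t=u^Tx. \tag{9}
$$

Fix a real $u$ with $q(\cdot,u)\not\equiv0$, and multiply both $q$ and $h$ by the Gram determinant of the $A_i$.

Now impose on $t$ the conditions that $x=h(\theta,t)/q(\theta)$ be a $\mu$-center, that $\|x\|_\infty\le\beta$, and that $u^Tx=t$. Express positive definiteness by leading principal minors, and clear denominators by even powers of $q$. We obtain sign conditions on $O(n^2)$ polynomials of degree at most $n^{cm}$. Suppose that $q(\theta)\ne0$. By uniqueness of the center, at most one $t$ satisfies these conditions. By (9), such a $t$ exists exactly when the center exists and has norm at most $\beta$. Replacing $h$ by $h/\beta$ gives the description. □

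For the rest of the section, let $\Lambda=n\kappa/\epsilon$ and $\mu=\epsilon/(2n)$.

**LEMMA 5.2.** *There is an absolute constant $c_1$ with the following property. If $\theta\in\mathcal D(n,m,\kappa)$ and $\|\theta'-\theta\|_\infty\le\Lambda^{-c_1}$, then the constraint matrices of $\theta'$ are linearly independent, and $\theta'$ has a $\mu$-center satisfying*

$$
\|(X',y')\|_\infty\le\Lambda^{c_1},\qquad X'\succeq\Lambda^{-c_1}I,\qquad S'\succeq\Lambda^{-c_1}I.
$$

*Proof.* Properties (a)–(c) of section 2 give $\|y^0\|\le\Lambda^c$. For $c_1$ large, the Gram matrix of $\theta'$ has smallest eigenvalue at least $1/(2\kappa)$. Let $\hat X$ be the orthogonal projection of $X^0$ on the primal affine space of $\theta'$, and let $\hat S=C'-\sum_iy_i^0A_i'$. These matrices differ from $X^0$ and $S^0$ by at most $\Lambda^{c-c_1}$ in norm, so their eigenvalues lie in $[1/(2\kappa),2\kappa]$. Thus the center exists.

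The orthogonality relation $(X'-\hat X)\bullet(S'-\hat S)=0$ yields

$$
X'\bullet\hat S+\hat X\bullet S'=\hat X\bullet\hat S+n\mu\le4n\kappa^2+1 .
$$

This bounds $X'$ and $S'$ by $\Lambda^c$, and the bound on the Gram matrix then bounds $y'$. The lower bounds follow from $X'S'=\mu I$. □

*Proof of Theorem 2.1.* Take $f$ from Lemma 5.1, with $\beta=\Lambda^{c_1}$ and $\Omega=[-\kappa,\kappa]^d$. Apply Theorem 4.1 with both tolerances equal to $\Lambda^{-c_2}$, where $c_2$ is a large absolute constant. Write $(\tilde X,y)=\beta R(\theta)$. Below, $r$ denotes a bound of the form $\Lambda^{c-c_2}$, with $c$ independent of $c_2$.

Let $\theta\in\mathcal D(n,m,\kappa)$. Lemma 5.2 applies to every $\theta'$ that occurs in (3). The center of such a $\theta'$ satisfies the following inequalities, written with the data of $\theta$:

$$
X'\succeq(\beta^{-1}-r)I,\qquad C-\sum_iy_i'A_i\succeq(\beta^{-1}-r)I,
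$$

$$
|A_i\bullet X'-b_i|\le r,\qquad C\bullet X'-b^Ty'\le\epsilon/2+r .
$$

These conditions are convex in $(X',y')$. By (3), they also hold for $(\tilde X,y)$, after an increase of the constant in $r$.

Let $X$ be the orthogonal projection of $\tilde X$ on the primal affine space of $\theta$. By property (b), the correction has norm at most $\Lambda^cr$. For $c_2$ large, we obtain $X\succ0$, $S\succ0$, and

$$
X\bullet S=C\bullet X-b^Ty\le\epsilon .
$$

The projection is affine in $\tilde X$. It multiplies the denominator by the positive Gram determinant, adds $O(m)$ to the degree, and takes a number of operations depending only on $n$. The total degree is at most $n^{cm}\log^2\Lambda$. Since $\kappa/\epsilon\ge4$, both bounds of the theorem follow after an increase of the constants. □

## 6. The lower bound.

We use a family of linear programs, affine in one parameter, whose solution has many breakpoints. Such families are well known; see [1]. We show that each breakpoint requires its own contribution of order $\log^2(1/\epsilon)$ to the degree. For a positive integer $J$, let

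$$
Z_J(x)=\operatorname{dist}(Jx,2\mathbb Z),\qquad x\in[0,1].
$$

This function has $J$ linear pieces with slopes $\pm J$, and $Z_J\circ Z_{J'}=Z_{JJ'}$. The next proof localizes Newman's integral argument [18].

**LEMMA 6.1.** *Let $J\ge2$ and $0<\eta\le(2J)^{-8}$. If a real rational function $\phi$ of degree at most $N$ satisfies $|\phi-Z_J|\le\eta$ on $[0,1]$, then*

$$
N\ge\frac{J-1}{112}\log^2(1/\eta).
$$

*Proof.* Put $h=\sqrt\eta$ and $w=(2J)^{-2}$, so that $h\le w^2$. Define

$$
s(x)=\frac{\phi(x+h)-\phi(x)}{Jh},\qquad F=\frac{1-s}{1+s}.
$$

If $[x,x+h]$ lies in an increasing piece of $Z_J$, then $|s(x)-1|\le h$ and $|F(x)|\le h$. On a decreasing piece we similarly obtain $|F(x)|\ge1/h$. At each breakpoint $x_j=j/J$, $j=1,\ldots,J-1$, it follows that

$$
\Big|\int_h^w\log\Big|\frac{F(x_j+x)}{F(x_j-x)}\Big|\,\frac{dx}{x}\Big|\ge2\log\frac1h\,\log\frac wh\ge\log^2\frac1h . \tag{10}
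$$

The function $F$ has at most $4N$ finite zeros and poles, counted with multiplicity. One of them at distance $r$ from $x_j$ contributes to the left side of (10) at most

$$
\int_0^w\log\Big|\frac{x+r}{x-r}\Big|\,\frac{dx}{x}.
$$

This integral is at most $\pi^2/2$ for every $r$, and at most $3w/r$ for $r\ge2w$. A given zero or pole is at distance less than $1/(2J)$ from at most one breakpoint. Its total contribution over all $j$ is therefore at most $\pi^2/2+6wJ^2<7$. Summing (10) gives $28N\ge(J-1)\log^2(1/h)$. □

*Proof of Theorem 2.2.* Let $r=\lfloor m/2\rfloor$, $p=\lceil n/m\rceil$, and $\rho=1/(8p^2)$. Define convex functions on $\mathbb R$ by

$$
g(x)=2p\sum_{\substack{0<j<p\\ j\text{ odd}}}\max(0,x-j/p),\qquad
h(x)=px+2p\sum_{\substack{0<j<p\\ j\text{ even}}}\max(0,x-j/p).
$$

Together they have $p+1$ linear pieces, with integer slopes in $[0,p^2]$, and $h-g=Z_p$ on $[0,1]$. For a parameter $x\in[0,1]$, consider the linear program

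$$
\min\Big\{\sum_{j=1}^r\rho^j(v_j+w_j):\ v_j\ge g(u_{j-1}),\ w_j\ge h(u_{j-1}),\ j=1,\ldots,r\Big\}, \tag{11}
$$

where $u_0=x$ and $u_j=w_j-v_j$. It has $2r$ variables and $r(p+1)\le n/2+m\le n-1$ linear inequalities. If $m$ is odd, add a nonnegative variable with cost one. Add copies of the inequality $1\ge0$ until there are $n$ inequalities. We obtain a problem of the form $(D)$, with diagonal matrices and with data affine in $x$.

We first show that these data lie in $\mathcal D(n,m,\kappa_0)$ for some $\kappa_0=n^{c_0m}$. Their entries are $O(p^2)$. The $A_i$ are linearly independent integer matrices, so their Gram determinant is at least one, which gives (b). Taking $v_j=g(u_{j-1})+1$ and $w_j=h(u_{j-1})+1$ gives slacks in $[1,1+p^2]$.

For a primal solution, let $\alpha_j$ and $\beta_j$ be the total multipliers of the inequalities for $v_j$ and $w_j$. Divide each total equally among its inequalities. The primal equations read

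$$
\alpha_j=\rho^j-\sigma_j,\qquad\beta_j=\rho^j+\sigma_j,
$$

where $\sigma_r=0$ and, for $j<r$, $\sigma_j$ is the sum of the multipliers of stage $j+1$ weighted by their slopes. Backward induction gives $0\le\sigma_j\le2p^2\rho^{j+1}=\rho^j/4$. All these multipliers thus lie in $[\rho^r/(2n),1]$. The added inequalities can be given slack and multiplier one, and (c) follows.

Next, let $(v^*,w^*)$ be defined by equality in (11), so that $u_r^*=Z_{p^r}(x)$. For a feasible point, put

$$
e_0=0,\qquad e_j=|v_j-v_j^*|+|w_j-w_j^*|,\qquad s_j=v_j-g(u_{j-1})+w_j-h(u_{j-1}).
$$

The bound on the slopes gives $e_j\le s_j+2p^2e_{j-1}$, and hence

$$
(v_j+w_j)-(v_j^*+w_j^*)\ge s_j-2p^2e_{j-1}\ge e_j-4p^2e_{j-1}.
$$

Multiply by $\rho^j$ and sum. The objective value exceeds that of $(v^*,w^*)$ by at least

$$
\tfrac12\sum_j\rho^je_j\ \ge\ \tfrac12\rho^r\,|u_r-Z_{p^r}(x)|. \tag{12}
$$

Finally, multiply the objective by $\kappa/\kappa_0$. The resulting data lie in $\mathcal D(n,m,\kappa)$. Restrict an $\epsilon$-solution formula of degree $N$ to this family, and let $\phi(x)=w_r-v_r$. Then $\phi$ has degree at most $N$. By (12),

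$$
|\phi-Z_{p^r}|\le2\rho^{-r}\kappa_0\,\epsilon/\kappa\le(\epsilon/\kappa)^{1/2}\le(2p^r)^{-8},
$$

provided that $\kappa\ge n^{cm}$ with $c$ large. Lemma 6.1, applied with $J=p^r$ and $\eta=(\epsilon/\kappa)^{1/2}$, gives

$$
N\ge\frac{p^r-1}{448}\log^2(\kappa/\epsilon).
$$

This is the degree bound. If the formula is computed by a straight-line program of length $T$, then $\phi$ has degree at most $2^{T+1}$, and the bound on $T$ follows. □

## 7. Concluding remarks.

For fixed dimensions with $m\ge2$ and $n\ge3m$, and for $\kappa\ge n^{cm}$, an approximate solution formula for SDP without square roots or comparisons needs degree of exact order $\log^2(\kappa/\epsilon)$ and length of exact order $\log\log(\kappa/\epsilon)$. Linear programs already attain both lower bounds. The much more complicated singularities of semidefinite programs therefore affect only the factor that depends on the dimensions.

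These are results about exact arithmetic. The constants $\theta_*$ and $\zeta$ were chosen by compactness, and we make no claim about numerical stability. We have not determined the constant in the exponent of $n^{\Theta(m)}$. We also do not know whether the polynomial dependence on $n$ of the short-step method can be combined with a doubly logarithmic dependence on the accuracy in one straight-line program.

## REFERENCES

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, in Advances in Discrete and Computational Geometry, Contemp. Math. 223, AMS, Providence, RI, 1999, pp. 57–90.

[2] S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: Degree and worst-case convergence rate*, arXiv:2105.06630, 2021.

[3] R. Beigel, N. Reingold, and D. Spielman, *PP is closed under intersection*, J. Comput. System Sci., 50 (1995), pp. 191–202.

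[4] S. Bernstein, *Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés*, Acta Math., 37 (1914), pp. 1–57.

[5] G. Binyamini and D. Novikov, *Complex cellular structures*, Ann. of Math., 190 (2019), pp. 145–248.

[6] P.-A. Bliman, *An existence result for polynomial solutions of parameter-dependent LMIs*, Systems Control Lett., 51 (2004), pp. 165–169.

[7] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[8] N. Boullé, A. Herremans, and D. Huybrechs, *Multivariate rational approximation of functions with curves of singularities*, SIAM J. Sci. Comput., 46 (2024).

[9] E. S. Gawlik and Y. Nakatsukasa, *Approximating the $p$th root by composite rational functions*, J. Approx. Theory, 266 (2021), 105577.

[10] A. A. Gonchar, *On the rapidity of rational approximation of continuous functions with characteristic singularities*, Math. USSR-Sb., 2 (1967), pp. 561–568.

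[11] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoret. Comput. Sci., 24 (1983), pp. 239–277.

[12] C. Helmberg, F. Rendl, R. J. Vanderbei, and H. Wolkowicz, *An interior-point method for semidefinite programming*, SIAM J. Optim., 6 (1996), pp. 342–361.

[13] M. Kojima, S. Shindoh, and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim., 7 (1997), pp. 86–125.

[14] J. B. Lasserre, *A "joint+marginal" approach to parametric polynomial optimization*, SIAM J. Optim., 20 (2010), pp. 1995–2022.

[15] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[16] R. D. C. Monteiro, *Primal–dual path-following algorithms for semidefinite programming*, SIAM J. Optim., 7 (1997), pp. 663–678.

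[17] Y. Nakatsukasa and R. W. Freund, *Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions*, SIAM Rev., 58 (2016), pp. 461–493.

[18] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[19] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Programming, 122 (2010), pp. 379–405.

[20] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM J. Comput., 21 (1992), pp. 1008–1025.

[21] S. Smale, *On the topology of algorithms, I*, J. Complexity, 3 (1987), pp. 81–89.

[22] Z. Song and R. Zhang, *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657, 2026.

[23] M. Telgarsky, *Neural networks and rational functions*, in Proceedings of the 34th International Conference on Machine Learning, 2017, pp. 3387–3393.
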